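# The Value of Commitment When the Value Function Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite principal-agent game, commitment has no value when the principal's value function is continuous. I ask what happens when its largest jump $J$ is small, with her payoffs normalised to $[0,1]$. With three actions per player, $J$ can be arbitrarily small while every Nash equilibrium falls almost $1/3$ short of the commitment payoff. A mediator removes this fragility. If the principal has $m$ actions and the agent has $n$, her best correlated equilibrium loses $O(mnJ\log^2(2/J))$. This is sharp up to the logarithmic factor when $15\le m\le n$. The same results hold, with one more logarithm, for cheap talk, mediation and Bayesian persuasion in finite sender-receiver games.

## 1 Introduction

A theorem saying that commitment has no value allows a modeller to solve the commitment problem and read the solution as an equilibrium. Hancart (2025) proves such a theorem from a simple condition: the agent has finitely many pure strategies and the principal's value function is continuous at an optimal mechanism. His result extends those of Ben-Porath, Dekel and Lipman (2026) on aligned games and of Lipnowski (2020) on sender-receiver games. Continuity, however, requires exact ties between payoffs. Is commitment nearly worthless when the value function is nearly continuous?

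Consider a principal with $m$ pure actions and an agent with a set $S$ of $n$ pure strategies. A mechanism $\alpha$ is a distribution over the principal's actions. Her payoff is $v(i,s)\in[0,1]$ and the agent's is $u(i,s)$, both extended linearly. With $BR(\alpha)$ the agent's set of pure best replies, let
$$V(\alpha)=\max_{s\in BR(\alpha)}v(\alpha,s),\qquad V^*=\max_\alpha V(\alpha).$$
The function $V$ is upper semicontinuous. Its *largest jump* is
$$J=\sup_\alpha\Big\{V(\alpha)-\liminf_{\beta\to\alpha}V(\beta)\Big\}.$$
When $J=0$, Hancart's result gives a Nash equilibrium that pays the principal $V^*$.

I show that this conclusion is fragile. For every $k\ge3$, there are $k\times k$ games with $J$ arbitrarily small and $V^*$ arbitrarily close to $1$ in which no Nash equilibrium pays her more than $2/k$.

The main result is that correlated equilibrium does not share this fragility. In every finite game, some exact correlated equilibrium pays her at least
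$$V^*-C\,mn\,J\log^2(2/J),$$
where $C$ is an absolute constant. Nothing is assumed about $u$. For fixed $m$ and $n$, the loss is at most linear in $J$. One might expect a loss of at most $(n-1)J$, one jump for each change of best reply. In fact the loss can exceed $mnJ/160$ whenever $15\le m\le n$.

Finite sender-receiver games behave in the same way. With three states and three actions, cheap talk can stay far from the persuasion value as $J$ vanishes. Mediated communication approaches that value at the rate above, with one more logarithm.

I know of no earlier bound of this kind for $J>0$. Von Stengel and Zamir (2010) show that no correlated equilibrium pays more than $V^*$, and my result is an approximate converse. Letchford, Korzhyk and Conitzer (2014) study how large the value of commitment can be in several classes of games. Candogan, Ozdaglar and Parrilo (2013) study perturbed potential games, which include my examples, and obtain conclusions about approximate equilibria. In sender-receiver games, Kamenica and Lin (2024) characterise, for generic payoffs, when commitment has exactly no value. Corrao and Dai (2026) show that, with state-independent sender payoffs, mediation attains the persuasion value only if cheap talk does.

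## 2 Results

Throughout, $m,n\ge2$ and $v$ takes values in $[0,1]$. The letter $C$ denotes absolute constants that may change from line to line. Expressions such as $J\log^2(2/J)$ are read as $0$ when $J=0$.

Let $V^{CE}$ be the principal's highest payoff in a correlated equilibrium. In such an equilibrium a mediator makes private recommendations, and each player is willing to follow theirs after hearing it.

**Proposition 1.** *In every $m\times n$ game with $v\in[0,1]$,*
$$V^*-V^{CE}\le C\,mn\,J\log^2(2/J).$$
*Moreover, $V^*-V^{CE}\le C_{m,n}J$ for a constant $C_{m,n}$ depending only on $m$ and $n$.*

The proof reads the multipliers on the principal's incentive constraints as a Markov chain, an idea from Hart and Schmeidler (1989), Nau and McCardle (1990) and Myerson (1997). I run this chain in continuous time from an optimal mechanism. The principal's discounted surplus over $V^{CE}$ tends to zero, yet it can fall only when the agent changes his reply, and then by at most $J$.

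The difficulty is that the path can spiral, so the agent may change his reply infinitely often. There is also no bound on the transition rates. Lemmas 1 to 3 show that, whatever the rates, only about $m$ oscillations matter. Lemma 4 then charges one jump to each reply in each oscillation.

A *generator* is an $m\times m$ matrix $Q=(q_{ij})$ with non-negative off-diagonal entries and zero row sums. Fix one, and let $z_1,\dots,z_m$ be the eigenvalues of $I-Q$, with multiplicity. Their real parts $\kappa_j$ are at least $1$ by Gershgorin's theorem.

**Lemma 1.** $\displaystyle N:=\sum_j |z_j|/\kappa_j\le m\,(1+\lceil\log_2m\rceil)$.

Bounding each term separately, as in Dmitriev and Dynkin (1946), gives only order $m^2$. The first half of the proof uses the trace argument behind Foster's (1949) theorem. The second is a known majorisation of eigenvalue arguments (see Wang et al., 2020), proved here for completeness.

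*Proof.* By continuity, assume that all off-diagonal entries of $Q$ are positive. Let $\nu$ be the stationary distribution, $\Pi=\operatorname{diag}(\nu)$, and $c_{ij}=\nu_iq_{ij}$ for $i\ne j$. The flow $c$ is balanced at each state, so it is a positive combination of simple directed cycles. Write $x\wedge y=xy^\top-yx^\top$. The symmetric and skew parts of $\Pi(I-Q)$ are
$$G=\Pi+\tfrac12\sum_{i\ne j}c_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad B=-\tfrac12\sum_{i\ne j}c_{ij}\,e_i\wedge e_j .$$

Put $x_i=G^{-1/2}e_i$ and $r_{ij}=|x_i-x_j|^2$. Then $r_{ij}$ is the effective resistance in the network with conductances $(c_{ij}+c_{ji})/2$ between states and $\nu_i$ to an extra node. It therefore satisfies the triangle inequality (Klein and Randić, 1993). Also,
$$\tfrac12\sum_{i\ne j}c_{ij}r_{ij}=\operatorname{tr}\big(G^{-1}(G-\Pi)\big)\le m.$$

For a walk from $a$ to $b$ with $k$ edges, let $\Omega$ be the sum of $x_i\wedge x_j$ over its edges, minus $x_a\wedge x_b$. Thus $\Omega=0$ if $k=1$. If the walk is split at a state $h$, then $\Omega$ is the sum of the corresponding matrices for the two parts, plus $(x_h-x_a)\wedge(x_b-x_h)$. This last matrix has trace norm at most $r_{ah}+r_{hb}$, hence at most the sum of $r_{ij}$ along the walk. Repeated bisection gives
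$$\|\Omega\|_1\le\lceil\log_2k\rceil\sum_{\text{edges}}r_{ij},$$
where $\|\cdot\|_1$ is the trace norm. For a cycle, $x_a\wedge x_b=0$. Summing over the cycles in $c$ gives
$$\|G^{-1/2}BG^{-1/2}\|_1\le m\lceil\log_2m\rceil. \tag{1}$$

Write $B=\mathrm iH$ with $H$ Hermitian. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $G^{-1/2}HG^{-1/2}$, and order the $z_j$ by decreasing argument. Given $k$, let the columns of $X$ span an invariant subspace of $I-Q$ with eigenvalues $z_1,\dots,z_k$, normalised by $X^*\Pi X=I$. These are then the eigenvalues of $X^*(G+\mathrm iH)X$.

For $0\le t\le1$, the eigenvalues of $X^*(G+\mathrm itH)X$ have positive real parts. Their product is $\det(X^*GX)\prod_{j\le k}(1+\mathrm it\mu_j')$, where the $\mu'_j$ are the decreasingly ordered eigenvalues of $X^*HX$ relative to $X^*GX$. The min-max principle gives $\mu'_j\le\mu_j$. Following the arguments continuously from $t=0$,
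$$\sum_{j\le k}\arg z_j=\sum_{j\le k}\arctan\mu'_j\le\sum_{j\le k}\arctan\mu_j .$$

Apply the weak majorisation inequality to the convex non-decreasing function $\max\{\tan,0\}$. Both $(\arg z_j)$ and $(\mu_j)$ are symmetric about zero, so $\sum_j|\tan\arg z_j|\le\sum_j|\mu_j|$. Since $|z_j|/\kappa_j\le1+|\tan\arg z_j|$, the lemma follows from (1). ∎

The next estimate uses the classical Blaschke product method for exponential sums.

**Lemma 2.** *Let $K\subseteq\{1,\dots,m\}$. Let $g$ be a complex solution of $\prod_{j\in K}(\frac{d}{dt}+z_j)g=0$ with $|g|\le2$ on $[T,\infty)$. If $R>0$ and $R\ge2|z_j|$ for all $j\in K$, then for all $t\ge T$ and $d\ge0$,*
$$|g^{(d)}(t)|\le CmR^d\exp\Big(4\sum_{j\in K}\kappa_j/R\Big).$$

*Proof.* Translate so that $t=0$. The Laplace transform $\hat g$ is rational, vanishes at infinity, and has denominator $\prod_{j\in K}(\zeta+z_j)$. With $x=R/m$, we have $|\hat g(\zeta)|\le2/x$ for $\operatorname{Re}\zeta\ge x$. The function
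$$\hat g(\zeta)\prod_{j\in K}\frac{\zeta+z_j}{\zeta-2x-\bar z_j}$$
is holomorphic on $\operatorname{Re}\zeta\le x$, and each fraction has modulus one on the boundary. By the maximum principle, the function is bounded there by $2/x$.

On the circle $|\zeta|=R$ we have $|\zeta+z_j|\ge R/2$. Hence, on that circle,
$$|\hat g(\zeta)|\le\frac2x\prod_{j\in K}\Big(1+\frac{4(\kappa_j+x)}{R}\Big)\le\frac{2e^4m}{R}\exp\Big(4\sum_{j\in K}\kappa_j/R\Big).$$
Now use $g^{(d)}(0)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\zeta^d\hat g(\zeta)\,d\zeta$. ∎

Let $\mathcal F$ be the set of real solutions of $\prod_{j=1}^m(\frac d{dt}+z_j)f=0$ with $|f|\le1$ on $[0,\infty)$. These functions and their derivatives decay exponentially. Call $T$ *dyadic* if $T=2^k$ for some $k\in\mathbb Z$.

**Lemma 3.** *Let $0<\epsilon\le1/m$. There are integers $d_T\ge0$ and numbers $\delta_T\ge0$, indexed by dyadic $T$, with*
$$\sum_Td_T\le Cm\log^2(1/\epsilon),\qquad\sum_T\delta_T\le\epsilon,$$
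*and with the following property. For every $f\in\mathcal F$ and every dyadic $T$, some real polynomial $P$ of degree less than $d_T$ satisfies $T|f'-P|\le\delta_T$ on $[T,2T]$. If $d_T=0$, then $P=0$.*

*Proof.* Let $L=C_0\log(1/\epsilon)$ for a large absolute constant $C_0$. In the estimates stated in terms of $L$, the constants $C$ do not depend on $C_0$. Lemma 1 gives $N\le m^2$ and $N\le CmL$.

*Step 1: removing fast modes.* Order the eigenvalues by decreasing modulus, and put $h_j=L/\kappa_j$. Say that $j$ is *alive* at $T>0$ if $T<2(h_1+\dots+h_j)$. Let $\rho(T)$ be the largest $|z_j|$ with $j$ alive, or $0$ if there is none. Then $\rho$ is non-increasing, and
$$\int_0^\infty\rho=2LN,\qquad T|z_j|\le2LN\ \text{ whenever $j$ is alive at $T$.} \tag{2}$$

Fix $f\in\mathcal F$ and $T>0$. Apply successively the operators
$$f(t)\mapsto f(t)-e^{-z_jh_j}f(t-h_j)$$
for all $j$ that are not alive, and call the result $g$. Each operator commutes with differentiation and annihilates $e^{-z_jt}$. It therefore removes one factor from the differential equation, and $g$ solves the equation with only the alive factors.

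The difference $g-f$ is a combination of copies of $f$ delayed by at most $T/2$. Its coefficients have total modulus at most $(1+e^{-L})^m-1\le2me^{-L}\le1/8$. Put $E(T)=T\sup_{t\ge T}|f'(t)|$. On $[T,\infty)$,
$$|g|\le2,\qquad T|f'-g'|\le4me^{-L}E(T/2)\le\tfrac14E(T/2). \tag{3}$$

*Step 2: a bound on the derivative.* Let
$$b(T)=\sum_j\min\{T|z_j|,\ (T|z_j|)^{-1}\}.$$
Lemma 2 with $R=2m\rho(T)$ gives $|g'|\le Cm^2\rho(T)$ on $[T,\infty)$. This also holds when $\rho(T)=0$, since then $g=0$. By (2), $T\rho(T)\le(2LN)^2b(T)$. So (3) yields
$$E(T)\le Cm^6L^2b(T)+\tfrac14E(T/2).$$
The ratio $E/b$ is bounded, because $E(T)=O(T)$ at zero and $E$ decays exponentially at infinity. Also $b(T/2)\le2b(T)$. Dividing by $b(T)$ and taking suprema gives
$$E(T)\le Cm^6L^2b(T)\quad\text{for all }T>0. \tag{4}$$

*Step 3: the polynomials.* Call a dyadic $T$ *busy* if $e^{-L}\le T|z_j|\le e^L$ for some $j$. At most $CmL$ values are busy. For every other dyadic $T$, take $d_T=0$ and let $\delta_T$ be the right side of (4). By summing geometric series, these $\delta_T$ total at most $Cm^7L^2e^{-L}$.

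For busy $T$, put
$$R_T=2\max\{\rho(T),1/T\},\qquad Y_T=\sum_{j\text{ alive}}\kappa_j/R_T,\qquad d_T=\lceil4Y_T+4TR_T+L\rceil.$$
Let $P$ be the real part of the Taylor polynomial of $g'$ at $T$ of degree $d_T-1$. Lemma 2 and the inequality $y^{d+1}/d!\le e^{4y-d}$ show that, on $[T,2T]$,
$$T|\operatorname{Re}g'-P|\le Cme^{4Y_T}\frac{(TR_T)^{d_T+1}}{d_T!}\le Cme^{-L}.$$
By (3), (4) and $b\le m$, we can take $\delta_T=Cm^8L^2e^{-L}$. Altogether $\sum_T\delta_T\le Cm^9L^3e^{-L}$. Since $2\le m\le1/\epsilon$, this is at most $\epsilon$ when $C_0$ is large enough.

It remains to add up the degrees. As $\rho$ is non-increasing, $\sum_TT\rho(T)\le2\int\rho=4LN$. An index $j$ contributes at most $\min\{1,T|z_j|\}$ to $Y_T$, and by (2) it contributes only while $T|z_j|\le2LN$. Its total contribution is thus at most $3+\log_2(2LN)\le CL$. Hence $\sum_Td_T\le C(LN+mL^2)\le CmL^2$. ∎

Fix a continuous function $\psi:[0,\infty)\to[0,\bar\psi]$. A *cover* of $f\in\mathcal F$ is a finite family of intervals in $(0,\infty)$ such that $f+\psi$ is non-decreasing on each, and whose union contains every $t>0$ with $f'(t)\ge0$.

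**Lemma 4.** *For each $s\in S$, let $f_s\in\mathcal F$ have a cover $\mathcal U_s$. Let $0=t_0<t_1<\cdots$ tend to infinity, let $s_0,s_1,\ldots\in S$, and let $\gamma\ge0$ be continuous. Suppose that $f'_{s_k}\ge0$ on $(t_k,t_{k+1})$ for all $k\ge0$, and that $f_{s_{k-1}}(t_k)-f_{s_k}(t_k)\le\gamma(t_k)$ for all $k\ge1$. Then*
$$f_{s_0}(0)\le\bar\psi+\sum_{s\in S}\sum_{U\in\mathcal U_s}\sup_U\gamma .$$

*Proof.* Add the finite endpoints of all covering intervals to the sequence $(t_k)$. The hypotheses still hold. Each piece $(t_k,t_{k+1})$ now lies in some $U\in\mathcal U_{s_k}$; label it $(s_k,U)$. Define $F=f_{s_k}+\psi$ on this piece, and consider the first $M$ pieces.

Move from the start of the first piece to the end of the last piece with the same label. Since $f_s+\psi$ is non-decreasing on $U$, the value of $F$ has not fallen. Entering the next piece lowers $F$ by at most $\sup_U\gamma$. Repeat from there. No label is used twice, so
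$$F(0+)\le F(t_M-)+\sum_{s}\sum_{U\in\mathcal U_s}\sup_U\gamma.$$
Let $M\to\infty$ and use $f_s(t)\to0$. ∎

One last observation brings in $J$. Let $(\alpha_t)_{t\ge0}$ be a real-analytic path of mechanisms. For either player, the payoff difference between two replies is identically zero or has locally finitely many zeros. So there are times $0=t_0<t_1<\cdots\to\infty$ and strategies $s_k$ such that $s_k$ is a best reply attaining $V(\alpha_t)$ throughout $(t_k,t_{k+1})$. At either endpoint $t$, the definition of $J$ gives $V(\alpha_t)-J\le v(\alpha_t,s_k)\le V(\alpha_t)$. Therefore
$$v(\alpha_0,s_0)\ge V(\alpha_0)-J,\qquad v(\alpha_{t_k},s_{k-1})-v(\alpha_{t_k},s_k)\le J. \tag{5}$$

*Proof of Proposition 1.* The value $V^{CE}$ solves a feasible linear programme over distributions $\tau(i,s)$. Dualise the principal's incentive constraints. There are multipliers $q_{ij}\ge0$, $i\ne j$, such that
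$$\sum_{i,s}\tau(i,s)\Big[v(i,s)+\sum_{j\ne i}q_{ij}\big(v(i,s)-v(j,s)\big)\Big]\le V^{CE}$$
for every $\tau$ satisfying the agent's constraints. Let $Q$ be the generator with these off-diagonal entries, and view mechanisms as row vectors. Taking $\tau$ to be the product of $\alpha$ and a pure best reply gives
$$v(\alpha,s)-v(\alpha Q,s)\le V^{CE}\quad\text{whenever }s\in BR(\alpha). \tag{6}$$

Let $\alpha^*$ maximise $V$, and set
$$\alpha_t=\alpha^*e^{tQ},\qquad f_s(t)=e^{-t}\big(v(\alpha_t,s)-V^{CE}\big).$$
Each $\alpha_t$ is a mechanism. Each $f_s$ is a linear function of $e^{-t(I-Q)}$ bounded by one, so $f_s\in\mathcal F$ by the Cayley–Hamilton theorem. By (6), $f_s'(t)\ge0$ whenever $s\in BR(\alpha_t)$.

Take $0<\epsilon\le1/m$ and apply Lemma 3. Let $\psi(0)=0$ and $\psi'=2\delta_T/T$ on $[T,2T)$, so that $\psi\le2\epsilon$. Given $f\in\mathcal F$, remove from each $[T,2T)$ the points where its polynomial satisfies $TP<-\delta_T$. These form at most $d_T$ intervals. We have $f'<0$ at the removed points and $f'+\psi'\ge0$ at the others. What remains is therefore a cover of $f$ with at most $1+\sum_Td_T$ intervals.

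Lemma 4 with $\gamma=J$, together with (5), now gives
$$V^*-V^{CE}\le J+2\epsilon+CmnJ\log^2(1/\epsilon).$$
If $0<J\le1/m$, take $\epsilon=J$. If $J=0$, let $\epsilon\to0$. If $J>1/m$, the first claim follows from $V^*-V^{CE}\le1$.

For the second claim, fix $m$ and $n$. Let $\Gamma(x)$ be the supremum of $V^*-V^{CE}$ over games with $J\le x$. The quantities $V^*$, $V^{CE}$ and $J$ are defined from $(u,v)$ by first-order formulas over the reals. By the Tarski–Seidenberg theorem, $\Gamma$ is semialgebraic.

As $x\downarrow0$, a semialgebraic function either vanishes identically or is asymptotic to $cx^r$ with $c\ne0$ and $r$ rational (Bochnak, Coste and Roy, 1998). The first claim rules out $r<1$. Since $\Gamma\le1$, the ratio $\Gamma(x)/x$ is bounded on $(0,1]$. ∎

## 3 Sender-receiver games and examples

Now read the $m$ rows of the payoff matrices as states $\theta$, drawn from a full-support prior $p$ and observed by a sender with payoff $v$. A receiver with payoff $u$ chooses $s\in S$. Then $V$ is the sender's value as a function of the posterior, and $J$ is defined as before.

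Let $V^{BP}$ be the persuasion value, which is the concave envelope of $V$ at $p$ (Kamenica and Gentzkow, 2011). Lipnowski (2020) shows that cheap talk attains it when $J=0$.

A mediator receives an unverifiable report from the sender and recommends an action. Let $V^M$ be the sender's highest payoff when she must be willing to report truthfully and the receiver must be willing to obey.

**Proposition 2.** *In every sender-receiver game with $m$ states, $n$ actions, a full-support prior and $v\in[0,1]$,*
$$V^{BP}-V^M\le C\,mn\,J\log^3(2/J).$$

The duality in Step 1 is standard; see Salamanca (2021). Treating each signal of an optimal experiment separately would cost another factor of $m$. The proof avoids this by weighting each jump by the probability of its signal.

*Proof.* *Step 1: duality.* Let $a_s$ be the row vector $(p_\theta v(\theta,s))_\theta$. Let $K_s$ be the cone of column vectors $\ell\ge0$ for which $s$ maximises $\sum_\theta p_\theta\ell_\theta u(\theta,\cdot)$. Then $V^M$ is the maximum of $\sum_sa_s\ell^s$ over $\ell^s\in K_s$, subject to
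$$\sum_s\ell^s=\mathbf 1,\qquad\sum_sa_{s\theta}(\ell^s_\theta-\ell^s_{\theta'})\ge0\quad\text{for all }\theta\ne\theta'.$$

The multipliers on the inequalities form a generator $Q$. As $I-Q$ is invertible, the multiplier on the equality can be written $y(I-Q)$ for a row vector $y$. Strong duality gives
$$y\mathbf 1=V^M,\qquad(a_s-y)(I-Q)\ell\le0\quad\text{for all }s\text{ and all }\ell\in K_s. \tag{7}$$
The matrix $(I-Q)^{-1}=\int_0^\infty e^{-t}e^{tQ}dt$ is non-negative, so its column $\theta$ lies in some $K_s$. Then (7) gives $y_\theta\ge a_{s\theta}\ge0$.

*Step 2: the paths.* By Carathéodory's theorem, there is an optimal experiment with at most $m+1$ signals $\omega$. Let $\ell^\omega\ne0$ be their likelihood vectors. The vectors $\ell^\omega(t)=e^{tQ}\ell^\omega$ are non-negative, non-zero and sum to $\mathbf 1$. They induce real-analytic paths of posteriors $\alpha^\omega_t$. Set
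$$f_{\omega s}(t)=e^{-t}(a_s-y)\ell^\omega(t),\qquad w_\omega(t)=e^{-t}p\,\ell^\omega(t).$$
Both belong to $\mathcal F$, since $a_s$, $y$ and $p$ are non-negative with sums at most one. By (7), $f'_{\omega s}(t)\ge0$ whenever $s\in BR(\alpha^\omega_t)$. By (5), Lemma 4 applies to signal $\omega$ with $\gamma=Jw_\omega$.

*Step 3: covers by short intervals.* Take $0<\epsilon\le1/m$, apply Lemma 3, and put $D=1+\sum_Td_T$. When $d_T\ge1$, parametrise $[T,2T)$ by $t=T(3-\cos\vartheta)/2$ with $0\le\vartheta<\pi$, and cut it into $d_T$ *cells* of equal length in $\vartheta$. The components of the rest of $(0,\infty)$ are also cells. There are at most $2D$ cells.

Let $f\in\mathcal F$, with polynomial $P$ on $[T,2T]$. The primitive of $P$ that agrees with $f$ at $T$ has degree at most $d_T$ and is bounded by $2$. The inequalities of Bernstein and Markov (Borwein and Erdélyi, 1995) give
$$|P(t)|\le\frac{2d_T}{\sqrt{(t-T)(2T-t)}},\qquad T|P(t)|\le4d_T^2. \tag{8}$$

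By the first inequality, there is a function $\phi$, independent of $f$, with $|f'|\le\phi$ and $\int_0^\infty\phi\le2\pi D+\epsilon$. Since $w_\omega\ge0$ and $\sum_\omega w_\omega=e^{-t}$, every signed sum $\sum_\omega\pm w_\omega$ belongs to $\mathcal F$. Hence $\sum_\omega|w_\omega'|\le\phi$, and
$$\sum_{\text{cells }c}\ \sum_\omega\sup_cw_\omega\le\sum_{\text{cells }c}\Big(1+\int_c\phi\Big)\le CD. \tag{9}$$

When $d_T\ge1$, $TP$ is a trigonometric polynomial in $\vartheta$ of degree less than $d_T$. By the second inequality in (8) and Bernstein's trigonometric inequality, its $r$th derivative is at most $4d_T^{r+2}$ in modulus. On each cell it is therefore within $4D^2\pi^r/r!$ of a polynomial in $\vartheta$ of degree less than $r$. Choose $r=\lceil C\log(1/\epsilon)\rceil$ so that this error is at most $\epsilon/D$.

Repeat the construction of covers from the proof of Proposition 1, cell by cell. When $d_T\ge1$, use these polynomials in $\vartheta$ and replace $\delta_T$ by $\delta_T+\epsilon/D$. This gives $\psi\le4\epsilon$ and, for every $f\in\mathcal F$, a cover whose intervals each lie in a cell, with at most $r+1$ per cell.

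*Step 4: summing over signals.* By (5), the left side of Lemma 4 for signal $\omega$ is at least
$$(p\ell^\omega)\big(V(\alpha^\omega_0)-J\big)-y\ell^\omega.$$
These quantities sum to $V^{BP}-J-V^M$. Using (9),
$$V^{BP}-V^M\le J+4(m+1)\epsilon+Cn(r+1)DJ\le J+Cm\epsilon+CmnJ\log^3(1/\epsilon).$$
Choose $\epsilon$ as in the proof of Proposition 1. ∎

The last result shows that the mediator is needed, and that the factor $mn$ cannot be reduced when $15\le m\le n$.

**Proposition 3.** *The following hold with $v\in[0,1]$.*

1. *For every $k\ge3$ and $\epsilon\in(0,1)$, there is a $k\times k$ game with $J\le2\epsilon$ and $V^*\ge1-\epsilon$ in which every Nash equilibrium pays the principal $(2-\epsilon)/k$.*
2. *For every $\epsilon\in(0,1)$, there is a sender-receiver game with three states, three actions, $J\le2\epsilon$ and $V^{BP}\ge1-\epsilon$ in which every cheap-talk equilibrium, with any finite message set, pays the sender at most $2/3$.*
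3. *For all $m,n\ge15$, there are $m\times n$ payoff matrices with arbitrarily small $J>0$ for which $V^*-V^{CE}$ and, under the uniform prior, $V^{BP}-V^M$ both exceed $n\min\{m,n\}J/160$.*

Examples 1 and 2 prove the proposition. Both use the fact that best replies near $\alpha$ are best replies at $\alpha$, so that
$$J\le\sup_\alpha\ \max_{s,s'\in BR(\alpha)}\big(v(\alpha,s)-v(\alpha,s')\big). \tag{10}$$

**Example 1.** This is a version of the cyclic games of Shapley (1964) and Moulin and Vial (1978) in which interests almost coincide. With indices modulo $k$, let
$$\big(v(i,s),u(i,s)\big)=\begin{cases}(1-\epsilon,\ 1)&\text{if }s=i,\\(1,\ 1-\epsilon)&\text{if }s=i-1,\\(0,\ 0)&\text{otherwise.}\end{cases}$$
Since $|u-v|\le\epsilon$, inequality (10) gives $J\le2\epsilon$. Committing to a pure action yields $1-\epsilon$. So does full disclosure in the sender-receiver game.

**Claim:** Every Nash equilibrium $(\alpha,\sigma)$ pays the principal $(2-\epsilon)/k$.

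The agent's payoff from $s$ is $\alpha_s+(1-\epsilon)\alpha_{s+1}$. If $\alpha_s=0$, this is less than $\max_i\alpha_i$, which he can secure. Thus $\alpha_s=0$ implies $\sigma_s=0$. Likewise, $\sigma_s=0$ implies $\alpha_{s+1}=0$. One zero in $\alpha$ would spread around the cycle, so $\alpha$ has full support. The principal's payoff is then the average payoff of her $k$ actions, which is $(2-\epsilon)/k$.

**Claim:** If $k=3$ and the prior is uniform, cheap talk pays the sender at most $2/3$.

Let $\lambda_\theta$ be one minus the equilibrium payoff of type $\theta$. Her loss from a mixed action $\sigma$ is $\epsilon\sigma_\theta+\sigma_{\theta+1}$. Suppose that $\sum_\theta\lambda_\theta<1$. No message is sent by all three types, since their losses would then sum to $1+\epsilon$. So the set of types sending any used message is $\{\theta\}$ or $\{\theta,\theta+1\}$ for some $\theta$.

As above, the receiver never chooses $s$ when state $s$ has probability zero. He therefore answers this message with $\theta+1$ with some probability $a$, and with $\theta$ otherwise. Then $\lambda_\theta=\epsilon(1-a)+a\ge\epsilon$, and $\lambda_\theta<1$ forces $a<1$. Type $\theta+1$ can send the same message, so $\lambda_{\theta+1}\le\epsilon a<\epsilon$.

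Every type thus belongs to a pair $(\theta,\theta+1)$ with $\lambda_\theta\ge\epsilon>\lambda_{\theta+1}$. Distinct pairs of this kind are disjoint. They would partition three types into pairs, which is impossible.

**Example 2.** Let $m,n\ge15$, $0<\eta\le1$ and $\varphi=2\pi(1/m+1/n)$. Place both players' actions on a circle, and let
$$u(i,s)=\cos\Big(\frac{2\pi i}m-\frac{2\pi s}n\Big),\qquad v(i,s)=\frac12+\frac\eta2\cos\Big(\frac{2\pi i}m-\frac{2\pi s}n-\varphi\Big).$$
The agent wants to match the principal, who wants to be slightly ahead of him.

Given $\alpha$, consider the mean of the unit vectors at angles $2\pi i/m$. Let $r$ be its length and $\xi$ its angle relative to $2\pi s/n$. Then
$$u(\alpha,s)=r\cos\xi,\qquad v(\alpha,s)=\tfrac12+\tfrac\eta2r\cos(\xi-\varphi).$$
If $r=0$, every reply pays the principal $1/2$. If $r>0$, best replies have $|\xi|\le\pi/n$, and ties occur only at $\xi=\pm\pi/n$. By (10),
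$$J\le\eta\sin(\pi/n)\sin\varphi\le\frac{4\pi^2\eta}{n\min\{m,n\}}.$$
Since $\varphi+\pi/n\le\pi/3$, every pure action has value at least $1/2+\eta/4$. Both $V^*$ and $V^{BP}$ are therefore at least this large.

**Claim:** $V^{CE}=1/2$ and, under the uniform prior, $V^M=1/2$.

In a correlated equilibrium, let $\alpha$ be the distribution of the principal's action conditional on the recommendation $s$. Then $s\in BR(\alpha)$. Suppose she plays $i+1$ whenever she is told $i$. Conditional on $s$, she gains
$$\eta\,r\sin(\pi/m)\sin(\varphi-\xi-\pi/m).$$
This is zero if $r=0$ and positive otherwise. The deviation is unprofitable, so $r=0$ for every recommended $s$, and her payoff is $1/2$.

Under mediation, let every type $\theta$ report $\theta-1$. Because the prior is uniform, the joint distribution of reports and actions is unchanged, while the true state is now the report plus one. The same calculation applies.

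Both gaps are at least $\eta/4\ge n\min\{m,n\}J/(16\pi^2)$, and $16\pi^2<160$. Finally, $J>0$ by Proposition 1, and $J\to0$ as $\eta\to0$. This completes the proof of Proposition 3. ∎

Hancart's result needs continuity only at an optimal mechanism. The last example shows why a quantitative bound must also account for jumps elsewhere.

**Example 3.** Let $m=2$, let $x$ be the probability of the principal's second action, and let $S=\{1,2,3\}$. Take $u(x,s)=sx-s(s-1)/6$, so that $s$ is a best reply on $[(s-1)/3,s/3]$. For small $\delta>0$, take $v(x,s)=c_s+\delta x$ with $(c_1,c_2,c_3)=(1-\delta,1-3\delta,0)$.

The unique optimal mechanism is $x=1/3$. It pays $1-2\delta/3$, and the jump there is only $2\delta$. Yet the second action is strictly dominant, so $V^{CE}=\delta$.

I do not know whether the logarithms in Propositions 1 and 2 can be removed while keeping a constant of order $mn$. When $m$ is much larger than $n$, the dependence on the numbers of actions is also unresolved: the lower bound has $n^2$ where the upper bounds have $mn$.
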